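# Rounding an approximation of rank function: the optimal excess rank for semidefinite least squares with inexact constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection of a symmetric matrix onto the positive semidefinite matrices of rank at most $r$ that satisfy $m$ linear constraints. Suppose that the problem is feasible and that each constraint matrix is semidefinite. We show that one semidefinite program and a randomized rounding yield a positive semidefinite matrix which is at least as close to the data as the global minimizer, meets every constraint up to a prescribed relative error $\delta\in[0,1]$, and has rank at most $r+O(\kappa)$, where $\kappa=\min\{\sqrt m,\ \delta^{-2}\log(2+\delta^4m)\}$. The excess depends neither on $r$ nor on the order of the matrix. The rounding takes an expected polynomial number of exact arithmetic operations and eigenvalue decompositions. Conversely, for $\delta$ below an absolute constant, it is NP-hard to reach rank $r+c\kappa$ for some absolute $c>0$. The method rounds a Bi–Pan approximation of the rank function at a positive parameter. It extends to convex spectral objectives, to penalized least squares, and to the nearest low-rank correlation matrix with inexactly enforced constraints on its entries.

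**Key Words:** rank-constrained optimization; approximation of rank function; convex relaxation; randomized rounding; NP-hardness; nearest low-rank correlation matrix

## 1 Introduction

Let $\Omega$ be a nonempty closed convex set of $n\times n$ positive semidefinite (PSD) matrices, let $C$ be symmetric, and let $1\le r\le n$. This paper concerns the problem

$$\begin{array}{ll}\min & f(X):=F(\lambda(X))-\langle C,X\rangle\\ \text{s.t.} & \mathrm{rank}(X)\le r,\quad X\in\Omega,\end{array}\tag{1}$$

where $\lambda(X)$ is the vector of eigenvalues and $F:\mathbb R^n_+\to\mathbb R\cup\{+\infty\}$ is convex and permutation invariant. The main case is $F=\frac12\|\cdot\|^2$, for which (1) minimizes $\|X-C\|$. We call it the *least squares case* and write $d_r$ for the minimal distance. The main model for the constraint set is

$$\Omega=\{X\succeq0:\ \langle A_i,X\rangle=b_i\ (1\le i\le m_1),\quad \langle A_i,X\rangle\ge b_i\ (m_1<i\le m)\},\tag{2}$$

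with $m=m_1+m_2\ge1$. Examples are the nearest low-rank correlation matrix [4, 16] and its versions with fixed or bounded entries [8]. Even the feasibility of (1) is NP-hard to decide [6].

Bi and Pan [4] built continuous approximations $\|\Phi(\varepsilon,X)\|_*$ of the rank from probability densities, and derived from them a sequence of convex problems with $\varepsilon\downarrow0$. Their analysis does not compare the objective value of the computed matrix with the global minimum. We ask how much must be conceded in the rank, and in the linear constraints, for a convex method to reach that minimum.

Earlier work gives three partial answers.

- The convex envelope of the objective over the rank constraint is known [3, 9, 12, 15]. It solves (1) whenever its minimizer happens to have rank at most $r$.
- The extreme point argument of Barvinok [1] and Pataki [20] keeps the constraints exact. For low-rank problems with spectral constraints it gives rank $r+O(\sqrt m)$; see Tantipongpipat et al. [23] and Li and Xie [17].
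- For PSD matrices $A_i$, random projection [11] keeps the constraints up to a relative error $\delta$ with rank $O(\delta^{-2}\log m)$; see Barvinok [2] and So, Ye and Zhang [21]. It spreads the eigenvalues, however, and can miss the least squares optimum at every rank (Remark 3.1).

In this paper we determine the order of the excess rank. Put

$$\kappa(m,\delta):=\min\left\{\sqrt m,\ \delta^{-2}\log(2+\delta^4m)\right\},\qquad \kappa(m,0):=\sqrt m.\tag{3}$$

Call $Z\succeq0$ a *$\delta$-solution* of (2) if it violates the $i$th constraint by at most $\delta|b_i|$, for every $i$. For a feasible least squares problem with semidefinite $A_i$, and any $\delta\in[0,1]$, we compute a $\delta$-solution with

$$\|Z-C\|\le d_r\quad\text{and}\quad \mathrm{rank}(Z)\le r+O(\kappa(m,\delta)).$$

Thus, for fixed $\delta>0$, the excess falls from $\sqrt m$ to $\log m$, and nothing is lost in the objective. If $A_i$ is indefinite, its constraint is violated by at most $\delta d_r\|A_i\|$. These statements follow from Theorem 3.1, which treats every $F$ and allows a separate tolerance, possibly zero, for each constraint. Theorem 4.1 shows that a sufficiently small constant multiple of (3) is NP-hard to attain, for all $\delta$ between $0$ and an absolute constant. Section 5 treats correlation matrices.

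The relaxation that we round is the known one. The rounding adapts the partial coloring scheme of Spencer [22] and the random walk of Lovett and Meka [18] to matrices. For distance constraints with no objective, the bound (3) corresponds to a conjecture of Larsen and Nelson [14]. We recall that a proof of that conjecture appeared in a 2026 preprint of Jain [10], which we have not consulted. We claim no priority for that special case or for Lemma 3.1. To our knowledge, the new points are the control of the whole spectrum at an additive cost (3) in rank, and the matching hardness.

We write $\mathbb S^n$ for the real symmetric matrices with the trace inner product. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Also, $|A|:=(A^2)^{1/2}$, $t_+:=\max\{t,0\}$, and logarithms are natural. A randomized procedure is called *efficient* if it uses an expected polynomial number of exact arithmetic operations, coin tosses and eigenvalue decompositions. We do not analyze bit complexity.

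## 2 Approximation of rank function at a positive parameter

Given a probability density $\rho$ on $\mathbb R_+$, the framework of [4] sets $\phi(\varepsilon,t):=\int_0^{t/\varepsilon}\rho(u)\,du$. For $X\succeq0$, the matrix $\Phi(\varepsilon,X)$ is obtained by applying $\phi(\varepsilon,\cdot)$ to the eigenvalues of $X$. Its nuclear norm increases to $\mathrm{rank}(X)$ as $\varepsilon\downarrow0$. We need two densities.

**Example 2.1.** The uniform density on $[0,1]$ gives $\phi_u(\varepsilon,t)=\min\{1,t/\varepsilon\}$.

**Example 2.2.** The triangular density $2(1-u)_+$ gives $\phi_\triangle=2\phi_u-\phi_u^2$. The function

$$t^2+\varepsilon^2\phi_\triangle(\varepsilon,t)=2\varepsilon t+(t-\varepsilon)_+^2\tag{4}$$

is convex in $t\ge0$.

Let $\Phi_u$ and $\Phi_\triangle$ be the corresponding matrix functions, and define

$$R_r(X):=\sup_{s>0}\ s^2\left(\|\Phi_\triangle(s,X)\|_*-r\right),$$

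$$\Lambda_r:=\{\mu\in\mathbb R^n:\ \mu_1\ge\cdots\ge\mu_r\ge0,\quad \mu_i=0\ \text{ for } i>r\}.$$

For $x,y\in\mathbb R^n_+$, the majorization $x\prec y$ holds if and only if $\sum x_i=\sum y_i$ and $\sum(x_i-t)_+\le\sum(y_i-t)_+$ for all $t\ge0$. It implies $F(x)\le F(y)$ for every convex permutation invariant $F$; see [19].

**Proposition 2.1** *Let $X\succeq0$ with $\mathrm{rank}(X)>r$.*

(a) *There is a unique $\varepsilon>0$ with $\|\Phi_u(\varepsilon,X)\|_*=r$, and $\varepsilon\le\mathrm{Tr}(X)/r$. The matrices $P:=\Phi_u(\varepsilon,X)$ and $Q:=P-P^2$ satisfy $0\preceq\varepsilon Q\preceq X$.*

(b) *Suppose that $0\preceq P'\preceq I$, $\mathrm{Tr}(P')=r$, and $P'-P$ vanishes on $\ker Q$. Then $Z:=X+\varepsilon(P'-P)$ is PSD and has the same rank as $P'$. Moreover, $\lambda(Z)\prec\mu$ for every $\mu\in\Lambda_r$ with $\lambda(X)\prec\mu$.*

(c) *We have*
$$\min\{\|\mu\|^2:\ \mu\in\Lambda_r,\ \lambda(X)\prec\mu\}-\|X\|^2=R_r(X)=\varepsilon^2\,\mathrm{Tr}(Q),$$
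*and the supremum defining $R_r(X)$ is attained at $s=\varepsilon$.*

**Proof.** (a) The continuous function $s\mapsto\sum_i\min\{1,\lambda_i(X)/s\}$ equals $\mathrm{rank}(X)$ until $s$ reaches the least positive eigenvalue. It then decreases strictly to zero, and it never exceeds $\mathrm{Tr}(X)/s$. Finally, $0\preceq\varepsilon Q\preceq\varepsilon P\preceq X$.

(b) The space $\ker Q$ is spanned by the eigenvectors of $X$ whose eigenvalue is $0$ or at least $\varepsilon$. On this space $Z=X$, and on its orthogonal complement $Z=\varepsilon P'$. Hence $Z\succeq0$ and $\Phi_u(\varepsilon,Z)=P'$, so the two ranks agree. Also $\mathrm{Tr}(Z)=\mathrm{Tr}(X)=\sum\mu_i$.

For $t\ge\varepsilon$ we have $\sum(\lambda_i(Z)-t)_+=\sum(\lambda_i(X)-t)_+\le\sum(\mu_i-t)_+$. For $0\le t<\varepsilon$, the inequality $(z-t)_+\le z-t\phi_u(\varepsilon,z)$ holds for all $z\ge0$, and so

$$\sum_i(\lambda_i(Z)-t)_+\le\mathrm{Tr}(Z)-t\,r=\sum_{i\le r}(\mu_i-t)\le\sum_i(\mu_i-t)_+.$$

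(c) If $\mu\in\Lambda_r$ and $\lambda(X)\prec\mu$, the convexity of (4) gives

$$\|X\|^2+s^2\|\Phi_\triangle(s,X)\|_*\le\|\mu\|^2+s^2r\qquad\forall s>0.$$

Since $\|\Phi_\triangle(\varepsilon,X)\|_*=r+\mathrm{Tr}(Q)$, it follows that $\|\mu\|^2-\|X\|^2\ge R_r(X)\ge\varepsilon^2\mathrm{Tr}(Q)$.

Suppose that $X$ has $j$ eigenvalues at least $\varepsilon$. The others lie in $[0,\varepsilon)$ and sum to $(r-j)\varepsilon$. Replacing them by $r-j$ copies of $\varepsilon$, followed by zeros, gives $\mu\in\Lambda_r$ with $\lambda(X)\prec\mu$ and $\|\mu\|^2-\|X\|^2=\varepsilon^2\mathrm{Tr}(Q)$. $\square$

**Remark 2.1** If $\mathrm{rank}(X)\le r$, the first equality in (c) holds with both sides zero. Part (c) restates the convex envelope of [9, 15] in terms of the approximation functions. Part (b) reduces our task to moving $\Phi_u(\varepsilon,X)$ close to an orthogonal projector. There is no need to decrease $\varepsilon$.

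## 3 Convex relaxation method

We use the majorization relaxation of Kim, Tawarmalani and Richard [12]:

$$\begin{array}{ll}\min\limits_{X,\mu} & F(\mu)-\langle C,X\rangle\\ \text{s.t.} & X\in\Omega,\quad \mu\in\Lambda_r,\quad\lambda(X)\prec\mu.\end{array}\tag{5}$$

This problem is convex, because the sum of the $j$ largest eigenvalues is convex in $X$ and the partial sums of $\mu$ are linear. Its value is at most that of (1), as one sees by taking $\mu=\lambda(X)$. In the least squares case it has a minimizer, and for the set (2) it can be written as a semidefinite program. By Proposition 2.1(c), the least squares relaxation is equivalent to

$$\min_{X\in\Omega}\ \|X-C\|^2+R_r(X).\tag{6}$$

Let $A_1,\dots,A_m\in\mathbb S^n$ be arbitrary and let $\delta_1,\dots,\delta_m\in[0,1]$. We call a positive integer $k$ *admissible* if

$$2+\sum_{i=1}^m\exp\left(-2^{-20}\delta_i^2k\right)\le2^{-8}k^2.\tag{7}$$

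We have not tried to optimize the constants.

**Algorithm 3.1** *(Convex Relaxation and Rounding for (1))*

**(S.0)** *Choose the tolerances $\delta_i$ and an admissible $k$.*

**(S.1)** *Solve (5) to obtain $(X,\mu)$.*

**(S.2)** *If $\mathrm{rank}(X)\le r$, return $Z:=X$. Otherwise find $\varepsilon$ with $\|\Phi_u(\varepsilon,X)\|_*=r$, and set $P:=\Phi_u(\varepsilon,X)$.*

**(S.3)** *Compute $P'$ from $P$ by Lemma 3.2, and return $Z:=X+\varepsilon(P'-P)$.*

Two lemmas supply Step (S.3). The first is a matrix form of the partial coloring lemma in [18].

**Lemma 3.1** *Let $B_1,\dots,B_M\in\mathbb S^d$ and $\beta_1,\dots,\beta_M\ge0$ satisfy $\sum_i\exp(-\beta_i^2d/32)\le d^2/32$. One can efficiently find $H\in\mathbb S^d$ such that $\|H\|_2\le1$, the eigenvalue $-1$ has multiplicity at least $d/8$, and $|\langle B_i,H\rangle|\le\beta_i\|B_i\|$ for all $i$.*

**Proof.** Discard the zero matrices and normalize $\|B_i\|=1$. Put

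$$\mathcal K:=\{H\in\mathbb S^d:\ \|H\|_2\le1,\ \ |\langle B_i,H\rangle|\le\beta_i\ \ \forall i\}.$$

For $H\in\mathcal K$, let $E(H)$ be the sum of its eigenspaces for $\pm1$, and let $\mathcal I(H):=\{i:|\langle B_i,H\rangle|=\beta_i\}$. Let $\mathcal L(H)$ be the space of all $G\in\mathbb S^d$ that vanish on $E(H)$ and are orthogonal to $B_i$ for $i\in\mathcal I(H)$. If $G\in\mathcal L(H)$, then $H\pm aG\in\mathcal K$ for small $a>0$.

Set $N:=d(d+1)/2$, $T:=16N$ and $\gamma:=(Nd)^{-1/2}$, so that $T\gamma^2=16/d$. Start from $H_0=0$ and take $T$ steps. If $\mathcal L(H_t)=\{0\}$, do not move. Otherwise let $G$ be the sum of an orthonormal basis of $\mathcal L(H_t)$ with independent uniform signs, and compute

$$a_\pm:=\max\{a\in[0,\gamma]:\ H_t\pm aG\in\mathcal K\}>0.$$

This requires only generalized eigenvalue problems on $E(H_t)^\perp$ and $M$ ratio tests. Move to $H_t+a_+G$ with probability $a_-/(a_++a_-)$, and to $H_t-a_-G$ otherwise. Then $(H_t)$ is a martingale in $\mathcal K$. The sets $E(H_t)$ and $\mathcal I(H_t)$ can only grow, so $\ell_t:=\dim\mathcal L(H_t)$ is nonincreasing.

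Call a step *short* if $\min\{a_+,a_-\}<\gamma$. With probability at least $1/2$, a short step ends at an endpoint of the chord of $\mathcal K$ in the direction $G$. In that event $G\notin\mathcal L(H_{t+1})$, so $\ell_{t+1}<\ell_t$. The expected number of short steps is therefore at most $2N$. Every other step has squared length $\gamma^2\ell_t$. By the orthogonality of martingale increments,

$$d\ge\mathbb E\|H_T\|^2\ge\gamma^2\left(T\,\mathbb E\ell_T-2N^2\right).$$

Hence

$$\mathbb E\ell_T\le\frac{d^2}{16}+\frac N8\le\frac N4.\tag{8}$$

Given the past and $G$, the signed step size has mean zero and lies in $[-\gamma,\gamma]$. Thus, conditionally on the past, for every real $u$,

$$\mathbb E\,e^{u\langle B_i,H_{t+1}-H_t\rangle}\le\mathbb E\cosh(u\gamma\langle B_i,G\rangle)\le e^{u^2\gamma^2/2}.$$

The Chernoff bound gives $\mathbb P(i\in\mathcal I(H_T))\le2\exp(-\beta_i^2d/32)$, and so

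$$\mathbb E|\mathcal I(H_T)|\le d^2/16\le N/8.\tag{9}$$

Let $d':=d-\dim E(H_T)$. Counting dimensions gives $d'(d'+1)/2\le\ell_T+|\mathcal I(H_T)|$. By (8), (9) and Markov's inequality, the right side is at most $9N/16$ with probability at least $1/3$. This forces $d'\le3d/4$, and then one of $H_T$ and $-H_T$ has the required properties. We repeat the walk until this occurs. $\square$

**Lemma 3.2** *Let $0\preceq P\preceq I$ and $Q:=P-P^2$, and let $k$ be admissible. One can efficiently find $P'$ with the following properties.*

(a) *$0\preceq P'\preceq I$, the difference $P'-P$ vanishes on $\ker Q$, and $P'$ has at most $k$ eigenvalues in $(0,1)$.*

(b) *$\mathrm{Tr}(P')=\mathrm{Tr}(P)$ and $\langle C,P'\rangle=\langle C,P\rangle$.*

(c) *For $i=1,\dots,m$,*
$$|\langle A_i,P'-P\rangle|\le\delta_i\min\left\{\langle|A_i|,Q\rangle,\ \|A_i\|\sqrt{\mathrm{Tr}(Q)}\right\}.$$

**Proof.** Append $A_{m+1}:=I$ and $A_{m+2}:=C$, with $\delta_{m+1}=\delta_{m+2}=0$. We construct $P_0=P,P_1,\dots$ between $0$ and $I$. Write

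$$Q_j:=P_j-P_j^2,\qquad D_j:=\mathrm{rank}(Q_j),\qquad q_{ij}:=\langle|A_i|,Q_j\rangle.$$

Thus $D_j$ counts the eigenvalues of $P_j$ in $(0,1)$. We stop with $P':=P_j$ as soon as $D_j\le k$.

Suppose that $D_j>k$. If at least half of these eigenvalues lie in $(0,\frac12]$, let $W$ be the corresponding spectral subspace, let $S:=P_j$ on $W$, and put $\sigma:=1$. Otherwise let $W$ be the spectral subspace for $(\frac12,1)$, let $S:=I-P_j$ on $W$, and put $\sigma:=-1$. Operators on $W$ are extended by zero on $W^\perp$. In both cases,

$$d:=\dim W\ge D_j/2,\qquad S\preceq\tfrac12I,\qquad S^2\preceq Q_j,\qquad S\preceq2Q_j.$$

The matrix $J:=I-2P_j$ commutes with $S$, and $\|J\|_2\le1$. Define the following operators on $W$:

$$B_i:=S^{1/2}A_iS^{1/2},\qquad \bar B_i:=S^{1/2}|A_i|S^{1/2},\qquad B_i':=\tfrac12(J\bar B_i+\bar B_iJ).$$

Splitting $A_i$ into its positive and negative parts shows that $\|B_i\|_*\le\mathrm{Tr}(\bar B_i)\le2q_{ij}$. Consequently,

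$$\|B_i\|\le2q_{ij},\qquad\|B_i'\|\le2q_{ij},\qquad\|B_i\|\le\|S\|_2\|A_i\|\le\|A_i\|\sqrt{\mathrm{Tr}(Q_j)}.\tag{10}$$

Assign to both $B_i$ and $B_i'$ the tolerance $\beta_{ij}:=2^{-7}\delta_i\sqrt{k/D_j}$. Since $d\ge D_j/2>k/2$, condition (7) yields

$$2\sum_{i=1}^{m+2}\exp(-\beta_{ij}^2d/32)\le2\sum_{i=1}^{m+2}\exp(-2^{-20}\delta_i^2k)\le\frac{k^2}{128}\le\frac{d^2}{32}.$$

Take $H$ from Lemma 3.1, and put

$$\Delta:=\sigma S^{1/2}HS^{1/2},\qquad P_{j+1}:=P_j+\Delta.$$

This replaces $S$ by $S^{1/2}(I+H)S^{1/2}$. The latter lies between $0$ and $2S\preceq I$, and its kernel in $W$ has dimension at least $d/8$. Hence $0\preceq P_{j+1}\preceq I$, $\ker Q_{j+1}\supseteq\ker Q_j$, and $D_{j+1}\le\frac{15}{16}D_j$. Also $\Delta$ vanishes on $\ker Q_j$. The procedure therefore stops after $O(\log n)$ rounds, and (a) holds. Since $D_j>k$ in every round,

$$\sum_j\beta_{ij}\le\frac{2^{-7}\delta_i}{1-\sqrt{15/16}}\le\frac{\delta_i}4.\tag{11}$$

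It remains to control the scales $q_{ij}$. From

$$Q_{j+1}=Q_j+\tfrac12(J\Delta+\Delta J)-\Delta^2$$

and (10), we get

$$q_{i,j+1}\le q_{ij}+\sigma\langle B_i',H\rangle\le(1+2\beta_{ij})\,q_{ij}.$$

By (11), $q_{ij}\le e^{1/2}q_{i0}$ for all $j$. The case $i=m+1$ shows that $\mathrm{Tr}(Q_j)\le\mathrm{Tr}(Q)$. Therefore, in round $j$,

$$|\langle A_i,\Delta\rangle|=|\langle B_i,H\rangle|\le\beta_{ij}\min\left\{2e^{1/2}q_{i0},\ \|A_i\|\sqrt{\mathrm{Tr}(Q)}\right\}.$$

Summing over $j$ with (11) proves (c). The indices $m+1$ and $m+2$ give (b). $\square$

**Theorem 3.1** *Let $(X,\mu)$ be feasible for (5), let $A_1,\dots,A_m\in\mathbb S^n$, and let $k$ be admissible for $\delta_1,\dots,\delta_m\in[0,1]$. Steps (S.2) and (S.3) are efficient, and they return $Z\succeq0$ such that*

(a) *$\mathrm{rank}(Z)\le r+k$;*

(b) *$|\langle A_i,Z-X\rangle|\le\delta_i\langle|A_i|,X\rangle$ for $i=1,\dots,m$;*

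(c) *$\lambda(Z)\prec\mu$ and $\langle C,Z\rangle=\langle C,X\rangle$, so that $f(Z)\le F(\mu)-\langle C,X\rangle$.*

*In particular, if $(X,\mu)$ is optimal for (5), then $f(Z)$ does not exceed the global optimal value of (1).*

**Proof.** There is nothing to prove when $\mathrm{rank}(X)\le r$. Otherwise $\mathrm{Tr}(P')=r$, so $P'$ has at most $r$ eigenvalues equal to one. By Lemma 3.2(a), its rank is at most $r+k$. Parts (a) and (c) now follow from Proposition 2.1(b) and Lemma 3.2(b). Part (b) follows from Lemma 3.2(c) and $\varepsilon Q\preceq X$. $\square$

**Corollary 3.1** *Suppose that the least squares problem (1)–(2) is feasible. Let $X$ solve (6), and let $\delta\in[0,1]$.*

(a) *With $k=\lceil2^{20}\kappa(m,\delta)\rceil$, one can efficiently compute from $X$ a matrix $Z\succeq0$ with*
$$\mathrm{rank}(Z)\le r+k,\qquad\|Z-C\|\le d_r.$$
*It violates the $i$th constraint by at most $\delta d_r\|A_i\|$. If $A_i$ is positive or negative semidefinite, the violation is also at most $\delta|b_i|$.*

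(b) *With $k=\lceil2^{20}(\sqrt{m_1}+\kappa(m_2,\delta))\rceil$, the same holds and the $m_1$ equalities are satisfied exactly.*

(c) *Let $k$ be as in (a). If $r>k$ and every $A_i$ is semidefinite, one can efficiently compute from $X$ a $\delta$-solution of rank at most $r$ with*
$$\|Z-C\|^2\le d_r^2+k\left(\frac{\mathrm{Tr}(X)}{r-k}\right)^2.$$

**Proof.** We first claim that $k\ge2^{20}\kappa(m,\delta)$ implies

$$m\exp(-2^{-20}\delta^2k)\le3\,\kappa(m,\delta)^2.$$

This is clear if the minimum in (3) is $\sqrt m$. Otherwise the left side is at most $m/(2+\delta^4m)\le\delta^{-4}\le\kappa(m,\delta)^2/(\log2)^2$. Since $\kappa(m,\delta)\ge\log2$ for $m\ge1$, condition (7) holds in (a) with all $\delta_i=\delta$. The claim for $m_2$ shows that (7) holds in (b), with $\delta_i=0$ for the equalities.

Apply Theorem 3.1 with the minimizing $\mu$ of Proposition 2.1(c) and Remark 2.1. This gives the bounds on the rank and the distance. For semidefinite $A_i$, the number $\langle A_i,Z\rangle$ lies between $(1-\delta)\langle A_i,X\rangle$ and $(1+\delta)\langle A_i,X\rangle$, so the violation is at most $\delta|b_i|$. If rounding takes place, then

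$$\varepsilon^2\,\mathrm{Tr}(Q)=R_r(X)\le\|X-C\|^2+R_r(X)\le d_r^2,\tag{12}$$

and Lemma 3.2(c) gives the bound $\delta d_r\|A_i\|$.

For (c), we may assume that $\mathrm{rank}(X)>r-k$. Let $\varepsilon'\le\mathrm{Tr}(X)/(r-k)$ be the parameter of Proposition 2.1 for the rank $r-k$. Then

$$R_{r-k}(X)=\varepsilon'^2\left(\|\Phi_\triangle(\varepsilon',X)\|_*-r+k\right)\le R_r(X)+k\varepsilon'^2.$$

Theorem 3.1, with $r-k$ in place of $r$, gives $\|Z-C\|^2\le\|X-C\|^2+R_{r-k}(X)$. This proves (c). $\square$

**Remark 3.1** Let $n$ be even, let $\Omega$ be the set of correlation matrices, and take $C=I$ and $r=n/2$. Then $d_r^2=n$, and $X=I$ solves (6). Truncating $X$ to rank $r$ halves its trace. The unbiased Gaussian projection of rank $\ell$ has $\mathbb E\|Z-I\|^2=n(n+1)/\ell$, which exceeds $d_r^2$ for every $\ell\le n$. So neither standard device gives Corollary 3.1.

Lemma 3.2 also applies to the min–max principal component problem, for which [23] gives a solution with no loss in $r+O(\sqrt m)$ dimensions.

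**Corollary 3.2** *Let $A_1,\dots,A_m\succeq0$ and $\delta\in[0,1]$. Let $\omega$ be the minimum of $\max_i\langle A_i,I-\Pi\rangle$ over orthogonal projectors $\Pi$ of rank $r$. One semidefinite program and an efficient rounding give an orthogonal projector $\Pi'$ of rank at most $r+\lceil2^{20}\kappa(m,\delta)\rceil$ with $\max_i\langle A_i,I-\Pi'\rangle\le(1+\delta)\omega$.*

**Proof.** Minimize $\max_i\langle A_i,I-P\rangle$ subject to $0\preceq P\preceq I$ and $\mathrm{Tr}(P)=r$. Apply Lemma 3.2, and let $\Pi'$ project onto the range of $P'$. The result follows from $\Pi'\succeq P'$ and $Q\preceq I-P$. $\square$

We end this section with the penalized problem

$$\min_{X\in\Omega}\ \tfrac12\|X-C\|^2+\nu\sum_{i=1}^n\phi(\lambda_i(X)),\qquad\nu>0,\tag{13}$$

where $\phi:\mathbb R_+\to[0,1]$ is nondecreasing and lower semicontinuous. This includes the penalty $\nu\,\mathrm{rank}(X)$, and the penalty $\nu\|\Phi(\varepsilon,X)\|_*$ of [4] for every density and every $\varepsilon>0$. Let $\hat g$ be the closed convex envelope on $\mathbb R_+$ of $g(t):=t^2/2+\nu\phi(t)$. For the rank penalty, $\hat g(t)=t^2/2+\nu\phi_\triangle(\sqrt{2\nu},t)$.

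**Theorem 3.2** *Let $X$ minimize the convex function $\sum_i\hat g(\lambda_i(X))-\langle C,X\rangle$ over $\Omega$, and let $k$ be admissible. There is $Z\succeq0$ which satisfies Theorem 3.1(b) and whose objective value in (13) exceeds the global optimal value by at most $\nu k$.*

**Proof.** The function $g$ is lower semicontinuous and superlinear. Hence $\{\hat g<g\}$ is a disjoint union of bounded open intervals $(a,b)$, with $\hat g$ affine on $[a,b]$ and equal to $g$ at $a$ and $b$. On such an interval, the convexity of $t^2$ and the monotonicity of $\phi$ give

$$g-\hat g\le\nu(\phi(b)-\phi(a)).\tag{14}$$

For each interval that contains eigenvalues of $X$, let $P_{ab}$ equal $(X-aI)/(b-a)$ on the corresponding spectral subspace, and zero on its complement. Round each $P_{ab}$ by Lemma 3.2 and put

$$Z:=X+\sum(b-a)(P'_{ab}-P_{ab}).$$

The changes take place in mutually orthogonal subspaces, and $\sum(b-a)(P_{ab}-P_{ab}^2)\preceq X$. This gives Theorem 3.1(b).

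In each subspace the eigenvalues stay in $[a,b]$ and keep their sum. Thus $Z\succeq0$, and $Z$ has the same convex objective value as $X$. After adding $\frac12\|C\|^2$, this value is a lower bound for (13). At most $k$ eigenvalues of $Z$ remain in each interval. By (14), replacing $\hat g$ with $g$ costs at most $\nu k\sum(\phi(b)-\phi(a))\le\nu k$. $\square$

## 4 Optimality of the excess rank

We use the following form of the PCP theorem, due to Feige [7]. Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. There is $\alpha\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

The proof below bounds the rank through the trace and the Frobenius norm, as in lower bounds for linear dimension reduction [14]. The Frobenius norm is controlled by nets on small groups of coordinates, a device that goes back to Kochol [13].

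**Theorem 4.1** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta=\delta(m)\in[0,\delta_0]$ be rational and computable in time polynomial in $m$. Given $r$ and a system (2) with $m$ integer PSD matrices $A_i$ and positive integers $b_i$, it is NP-hard to distinguish the following cases:*

(a) *the system has an exact solution of rank at most $r$;*

(b) *every $\delta$-solution has rank greater than $r+c\,\kappa(m,\delta)$.*

**Proof.** Take a formula as above with $v$ variables, where $v$ is large. Put $m:=v^4$ and $\kappa:=\kappa(m,\delta)$. Note that $\kappa\to\infty$ as $m\to\infty$, uniformly in $\delta\in[0,1]$. For a small constant $c_1$ fixed below, choose an integer $r\in[c_1\kappa/2,\,c_1\kappa]$. Set

$$s:=\lceil v/r\rceil,\qquad N:=2s,\qquad n:=rN.$$

Let $d=q^2$ be the least positive perfect square with $d\ge2400\,\delta^2r/\alpha$.

*The system.* Index the coordinates by pairs $(j,a)$ with $1\le j\le r$ and $1\le a\le N$. The pairs with the same $j$ form a *block*. In each block, the first $s$ coordinates are *slots* and the other $s$ are *anchors*. Write $o(p)$ for the last anchor in the block of $p$. Place the variables of $\lfloor rs/v\rfloor\ge rs/(2v)$ disjoint copies of the formula in distinct slots. With the notation $X[z]:=z^TXz$, impose the following constraints.

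1. $X_{pp}=1$ for all $p$, and $X[e_p+e_{o(p)}]=4$ for every anchor $p\ne o(p)$.
2. For each clause of each copy, with slots $p_1,p_2,p_3$ and literal signs $\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}$,
$$\sum_{l=1}^3X[e_{o(p_l)}+\sigma_le_{p_l}]\ge4.$$
3. For each $p=(j,a)$ and each $a'\le N$, partition $\{(j',a'):j'\ne j\}$ into at most $1+r/d$ groups of size at most $d$. For each group, and each integer vector $w$ supported on it with $\|w\|^2\le4d$, require
$$X[qe_p+w]=d+\|w\|^2.$$

*The number of constraints.* A vector $w$ in the third family has $\ell_1$ norm at most $2d$. Each group therefore contributes at most $2^d\binom{3d}{d}\le16^d$ vectors, and there are at most $4n^216^d$ constraints in all.

Put $x:=\delta^4m$. We have $d\le2+4800\,\delta^2r/\alpha$ and $\delta^2r\le c_1\log(2+x)$. For small $c_1$, it follows that $16^d\le256(2+x)^{1/4}$. Since $n\le2(v+r)$, the number of constraints is at most

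$$2^{13}(v^2+r^2)(2+x)^{1/4}.\tag{15}$$

The term containing $v^2$ is $O(v^3)$, and hence at most $m/2$. For the other term, note that

$$r^2\le c_1^2\,m\min\{1,\ x^{-1}\log^2(2+x)\},$$

where the minimum is read as $1$ at $x=0$. The product of this minimum with $(2+x)^{1/4}$ is bounded on $\mathbb R_+$. We can thus fix $c_1$ so that (15) is at most $m$. Repeat constraints to have exactly $m$ of them. The construction takes polynomial time.

*Satisfiable formulas.* Give the anchors and the unused slots the value $1$. Give the other slots their truth values $\pm1$ under a satisfying assignment. Let $X$ be block diagonal, each block being the outer product of its vector of values with itself. Then $\mathrm{rank}(X)=r$, and the first two families hold. The third holds because $p$ and the coordinates of a group lie in pairwise different blocks.

*Formulas with gap $\alpha$.* Let $Z$ be a $\delta$-solution, with $\delta\le1/200$, and write it as the Gram matrix of vectors $y_p$. Every entry has absolute value at most $1+\delta$. Call a slot $p$ *undecided* if $|Z_{p,o(p)}|\le1/2$. The first two families give, for each clause,

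$$\sum_{l=1}^3\sigma_lZ_{p_l,o(p_l)}\ge-1-5\delta>-\tfrac32.$$

Assign truth values according to the signs of $Z_{p,o(p)}$. Every violated clause then contains an undecided slot. A copy has $5v/3$ clauses and each variable occurs five times, so each copy has at least $\alpha v/3$ undecided slots. There are at least $\alpha rs/6$ in all.

For an anchor $p'$, the parallelogram law gives $\|y_{p'}-y_{o(p')}\|^2\le8\delta$. If $p$ is an undecided slot of the same block, then

$$|Z_{pp'}|\le\tfrac12+\sqrt{8\delta(1+\delta)}\le1/\sqrt2.$$

Each undecided slot accounts for $2s$ such entries. The squares of the entries in the diagonal blocks therefore sum to at most

$$N^2r\left[(1+\delta)^2-\alpha/24\right].\tag{16}$$

Next, let $z$ be the restriction of row $p$ of $Z$ to one of its groups. Subtracting the constraints for $w$ and $-w$ gives $4q|\langle z,w\rangle|\le10\,\delta d$. If $z\ne0$, take $w$ to be an integer vector nearest to $qz/\|z\|$. The rounding error has norm at most $q/2$, so $\|w\|\le2q$ and $\langle z,w\rangle\ge q\|z\|/2$. Hence $\|z\|\le5\delta$. The squares of the entries outside the diagonal blocks thus sum to at most

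$$25\,\delta^2nN(1+r/d)\le N^2r\left(25\,\delta^2+\alpha/96\right).\tag{17}$$

By (16), (17) and $\mathrm{Tr}(Z)\ge(1-\delta)Nr$,

$$\mathrm{rank}(Z)\ge\frac{\mathrm{Tr}(Z)^2}{\|Z\|^2}\ge\frac{(1-\delta)^2\,r}{(1+\delta)^2+25\delta^2-\alpha/32}>\left(1+\frac\alpha{48}\right)r,$$

provided that $\delta_0$ is small enough in terms of $\alpha$. This is case (b), with $c=c_1\alpha/96$. $\square$

**Remark 4.1** These instances have $r$ of order $\kappa$. In the least squares case, the hardness persists at larger ranks when $\delta\le\delta_0/2$. Build the instance for the tolerance $\delta':=\max\{2\delta,m^{-1/4}\}$, for which $\kappa(m,\delta')\ge\kappa(m,\delta)/4$. Append any polynomial number $r'$ of unconstrained coordinates, and put $C:=0\oplus LI_{r'}$. In case (a) we have $d_{r+r'}\le n$.

Conversely, let $Z$ be a $\delta$-solution with $\|Z-C\|\le n<L$. Its Schur complement $Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ has rank $\mathrm{rank}(Z)-r'$ and lies within $n^2/(L-n)$ of $Z_{11}$. For a polynomially large $L$, it is a $\delta'$-solution of the original system. So the guarantee of Corollary 3.1(a) is NP-hard to achieve at target rank $r+r'$ with excess $c\,\kappa(m,\delta)/4$.

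## 5 Nearest low-rank correlation matrix

Let $\Omega$ be any closed convex set of correlation matrices. For instance, it may prescribe values or bounds for arbitrarily many entries, as in [8]. In this application the output must have an exactly unit diagonal. We can restore the diagonal at a small relative cost, because the errors in Lemma 3.2 are measured against $Q$, whose trace is controlled by (12).

**Theorem 5.1** *Suppose that $\Omega$ contains a matrix of rank at most $r$. Let $X\in\Omega$ solve (6), and let $\delta\in(0,1]$. One can efficiently compute from $X$ a correlation matrix $\widehat Z$ such that*

$$\|\widehat Z-C\|\le(1+\delta)d_r,\qquad\max_{i,j}|\widehat Z_{ij}-X_{ij}|\le\delta,\qquad\mathrm{rank}(\widehat Z)\le r+O\left(\delta^{-2}\log(2+\delta^2n)\right).$$

**Proof.** We may assume that $\mathrm{rank}(X)>r$. Put $\eta:=\delta/4$. Run Steps (S.2) and (S.3) with tolerance $\eta$ for the matrices $A_{ij}:=\frac12(e_ie_j^T+e_je_i^T)$, $i\le j$. As in Corollary 3.1, there is an admissible $k$ of the stated order. Since $|A_{ij}|=\frac12(e_ie_i^T+e_je_j^T)$, the output satisfies $|Z_{ij}-X_{ij}|\le\eta$. It also satisfies $\|Z-C\|\le d_r$.

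Let $\Pi$ project onto the eigenspace of $P$ for the eigenvalue one, and put $V:=P-\Pi$ and $V':=P'-\Pi$. Both lie between $0$ and $I$, and $Q\preceq V$. The matrix $X-\varepsilon V$ is PSD and has the same range as $\Pi$. By Lemma 3.2(c),

$$|V'_{ii}-V_{ii}|\le\eta Q_{ii}\le\eta V_{ii}.\tag{18}$$

Let $D$ be diagonal with $D_{ii}:=(V_{ii}/V'_{ii})^{1/2}$, taking $D_{ii}:=1$ when $V_{ii}=0$. Define

$$\widehat Z:=X-\varepsilon V+\varepsilon DV'D.$$

This matrix is PSD with unit diagonal. Its rank is at most $\mathrm{rank}(\Pi)+\mathrm{rank}(V')=\mathrm{rank}(P')\le r+k$.

By (18), $|D_{ii}-1|\le\eta Q_{ii}/V'_{ii}$ whenever $V_{ii}>0$. Using $V'^2\preceq V'$ and $Q_{ii}\le V'_{ii}/(1-\eta)$, we obtain

$$\|(D-I)V'\|^2\le\sum_i(D_{ii}-1)^2V'_{ii}\le\frac{\eta^2}{1-\eta}\mathrm{Tr}(Q).$$

Now $DV'D-V'=(D-I)V'D+V'(D-I)$, with $\|D\|_2\le(1-\eta)^{-1/2}$ and $\eta\le1/4$. Together with (12), this gives

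$$\|\widehat Z-Z\|\le3\eta\,\varepsilon\sqrt{\mathrm{Tr}(Q)}\le\delta d_r.$$

Finally, $\varepsilon|(DV'D)_{ij}|\le\varepsilon\sqrt{V_{ii}V_{jj}}\le1$, while $|(D_{ii}D_{jj})^{-1}-1|\le\eta$ by (18). Hence $|\widehat Z_{ij}-Z_{ij}|\le\eta$, and $|\widehat Z_{ij}-X_{ij}|\le2\eta\le\delta$. $\square$

## 6 Conclusion

An approximation of the rank function, taken at the parameter where its value is $r$, can be rounded without increasing the objective of the convex relaxation. For feasible least squares problems with $m$ semidefinite constraint matrices, this matches or improves on the global optimal value, with relative constraint error $\delta$ and excess rank $O(\kappa(m,\delta))$. For $\delta\le\delta_0$, a small constant multiple of this excess is NP-hard to attain.

The following questions are not settled here.

- The constants in (7) are far too large for numerical use. It would be useful to reduce them and to carry out a finite precision analysis.
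- Our proofs use that the objective is a spectral function plus a linear one. We do not know the optimal excess for other losses, such as $\|X-C\|_2$.
- We do not know whether a deterministic reweighting scheme, such as that of [4], can attain the excess (3).

## References

[1] A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete and Computational Geometry, vol. 13, pp. 189-202, 1995.

[2] A. I. Barvinok, *A Course in Convexity*, American Mathematical Society, 2002.

[3] D. Bertsimas, R. Cory-Wright and J. Pauphilet, *A new perspective on low-rank optimization*, arXiv:2105.05947, 2021.

[4] S. Bi and S. Pan, *Approximation of rank function and its application to the nearest low-rank correlation matrix*, manuscript, July 2011.

[5] D. Chawin and I. Haviv, *New hardness results for low-rank matrix completion*, Proceedings of MFCS, 2025. (Related to Theorem 4.1: multiplicative rank gaps for inexact PSD completion.)

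[6] M. E.-Nagy, M. Laurent and A. Varvitsiotis, *Complexity of the positive semidefinite matrix completion problem with a rank constraint*, arXiv:1203.6602, 2012.

[7] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, vol. 45, pp. 634-652, 1998.

[8] Y. Gao and D. F. Sun, *A majorized penalty approach for calibrating rank constrained correlation matrix problems*, technical report, 2010.

[9] C. Grussler, A. Rantzer and P. Giselsson, *Low-rank optimization with convex constraints*, arXiv:1606.01793, 2016.

[10] V. Jain, *The sharp dimension bound in the Johnson–Lindenstrauss lemma*, preprint, 2026 (cited from memory).

[11] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemporary Mathematics, vol. 26, pp. 189-206, 1984.

[12] J. Kim, M. Tawarmalani and J.-P. P. Richard, *Convexification of permutation-invariant sets and an application to sparse principal component analysis*, Mathematics of Operations Research, vol. 47, pp. 2547-2584, 2022.

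[13] M. Kochol, *Constructive approximation of a ball by polytopes*, Mathematica Slovaca, vol. 44, pp. 99-105, 1994.

[14] K. G. Larsen and J. Nelson, *The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction*, Proceedings of ICALP, 2016; and *Optimality of the Johnson–Lindenstrauss lemma*, Proceedings of FOCS, 2017.

[15] V. Larsson and C. Olsson, *Convex low rank approximation*, International Journal of Computer Vision, vol. 120, pp. 194-214, 2016.

[16] Q. N. Li and H. D. Qi, *A sequential semismooth Newton method for the nearest low-rank correlation matrix problem*, SIAM Journal on Optimization, vol. 21, pp. 1641-1666, 2011.

[17] Y. Li and W. Xie, *On the partial convexification for low-rank spectral optimization: rank bounds and algorithms*, preprint, 2023.

[18] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM Journal on Computing, vol. 44, pp. 1573-1582, 2015.

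[19] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, second edition, Springer, 2011.

[20] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research, vol. 23, pp. 339-358, 1998.

[21] A. M.-C. So, Y. Ye and J. Zhang, *A unified theorem on SDP rank reduction*, Mathematics of Operations Research, vol. 33, pp. 910-920, 2008.

[22] J. Spencer, *Six standard deviations suffice*, Transactions of the American Mathematical Society, vol. 289, pp. 679-706, 1985.

[23] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala, *Multi-criteria dimensionality reduction with applications to fairness*, Advances in Neural Information Processing Systems, vol. 32, 2019.
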